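\documentclass{amsart}
\usepackage{amssymb}

\newcommand\I{\mathbb{I}}
\newcommand\N{\mathbb{N}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\calA{\mathcal{A}}
\newcommand\ZFC{\mathsf{ZFC}}
\newcommand\fin{\operatorname{fin}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Machine learning and rational translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2019 K.~P. Hart showed that a learning problem whose solvability is
independent of $\ZFC$ has no Borel measurable solution, because the unit
interval carries no Borel monotone compression scheme.

In this note I derive both statements from one short observation about the
rational translates of a well-chosen point.
Neither the Kuratowski--Ulam theorem nor Fubini's theorem is needed, and
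learning functions need not be converted into compression schemes.
\end{abstract}

\maketitle

\section*{Introduction}

Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff proved in~\cite{BHMSY}
that the family of finite subsets of the unit interval is learnable, in a
sense recalled below, exactly when $2^{\aleph_0}<\aleph_\omega$.
They did this by translating learning functions into so-called monotone
compression schemes.
In~\cite{Hart} Hart connected these schemes with a theorem of
Kuratowski~\cite{Kur}, and showed that neither the schemes nor the learning
functions can be Borel measurable.
That impossibility theorem is the subject of this note.

Hart's proof has five steps.
A Borel compression function is continuous on a dense $G_\delta$-set;
an $\varepsilon$-$\delta$ argument shows that on this set the position of the
discarded point is locally constant;
the Kuratowski--Ulam theorem then yields an infinite fiber.
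Next a learning function is converted into a scheme, by a lemma
from~\cite{BHMSY}, and finally one checks that the conversion can be carried
out in a Borel way.
Pestov~\cite{Pestov} extended the result to Lebesgue measurable functions;
he uses Fubini's theorem and keeps the last two steps.
The first three steps can also be replaced by the classical argument that the
pieces of a Kuratowski decomposition of~$\R^n$ cannot all have the Baire
property, see Andretta and Notaro~\cite{AN}, but that argument again rests on
the Kuratowski--Ulam theorem.

The proof given here uses Baire's theorem and the fact that Borel sets are open
up to a meager set, and nothing else; both are already behind the first of the
five steps.
The idea is to look at a single countable set, of the form $x+\Q^n$, on which
all the relevant Borel sets are open.

Sections~1 and~2 contain the definitions and, to make the account complete, a
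short proof of the set-theoretic equivalence in~\cite{Hart}.
The impossibility theorem is proved in Section~3, which depends on the
definitions only.

\section{The problem}

We write $\I$ for $[0,1]$, $\fin X$ for the family of finite subsets of a
set~$X$, and $[X]^n$ for the family of those with $n$ elements.

A learner is shown a sample from an unknown probability distribution~$P$
on~$\I$ with finite support, and must name a finite set of nearly maximal
probability.
The maximum is~$1$, as it is attained by the support.

\begin{definition}
A function $G:\bigcup_{d\in\N}\I^d\to\fin\I$ is an
\emph{$(\varepsilon,\delta)$-EMX learner} if there is a $d$ such that every
finitely supported~$P$ satisfies
\[
\Pr_{S\sim P^d}\bigl[P(G(S))\le1-\varepsilon\bigr]\le\delta .
\]
\end{definition}

The case considered in~\cite{BHMSY} and~\cite{Hart} is
$\varepsilon=\delta=\frac13$.

\subsection{Borel functions}

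Listing each set in increasing order turns $[\I]^n$ into the Borel set
$\{x\in\I^n:x_0<\dots<x_{n-1}\}$, which has non-empty interior in~$\R^n$.
We regard $\fin\I$ as the disjoint union of these spaces, and call $G$ Borel
if it is Borel on each~$\I^d$.
We use only one consequence of this: the set
\[
\{(S,t)\in\I^d\times\I:t\in G(S)\}
\]
is Borel.
Indeed, it is the union, over all $n$ and all $i<n$, of the sets defined by
``$G(S)\in[\I]^n$ and $G(S)_i=t$''.

\section{Schemes and decompositions}

\begin{definition}
An \emph{$(m+1)\to m$ monotone compression scheme} on~$X$ is a finite-to-one
function $\sigma:[X]^{m+1}\to[X]^m$ with $\sigma(x)\subseteq x$ for all~$x$.
\end{definition}

This is Hart's reformulation.
In place of `finite-to-one' the original notion asks for a reconstruction
function $\eta:[X]^m\to\fin X$ with $x\subseteq\eta(\sigma(x))$ for all~$x$.
The two agree: given~$\eta$, the fiber over~$y$ consists of subsets of the
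finite set~$\eta(y)$; given finite fibers, let $\eta(y)$ be the union of the
fiber over~$y$.

\begin{definition}
A set $A\subseteq X^n$ is \emph{finite in direction~$i$} if, whenever all
coordinates other than the $i$th are fixed, only finitely many values of the
$i$th coordinate give a point of~$A$.
\end{definition}

When no measurability is required the existence of a scheme is a matter of
cardinality alone.
The next theorem is Theorem~3.3 of~\cite{Hart}; it combines results
from~\cite{Kur} and~\cite{BHMSY}.

\begin{theorem}\label{thm.card}
Let $X$ be a set and $k\in\N$.
Each of these statements implies the other two:
\begin{enumerate}
\item $|X|\le\aleph_k$;
\item $X$ has a $(k+2)\to(k+1)$ monotone compression scheme;
\item $X^{k+2}=A_0\cup\dots\cup A_{k+1}$, with each $A_i$ finite in
      direction~$i$.
\end{enumerate}
\end{theorem}

The first argument below is that of~\cite{BHMSY}, and the third is the
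classical one for Kuratowski's theorem with the induction unwound.
The second, which is omitted in~\cite{Hart}, joins them and spares us an
inductive construction of the decompositions.

\begin{proof}[From cardinality to a scheme]
We show by induction on~$m$ that every set of cardinality less
than~$\aleph_m$ has an $(m+1)\to m$ scheme.
For $m=0$ the set is finite and $\sigma(x)=\emptyset$ works.
For the step to $m+1$ we may assume $X\subseteq\omega_m$.
Choose an $(m+1)\to m$ scheme~$\sigma_\alpha$ on each ordinal
$\alpha<\omega_m$, and for $x\in[X]^{m+2}$ put
\[
\sigma(x)=\{\alpha\}\cup\sigma_\alpha(x\setminus\{\alpha\}),
\qquad\text{where }\alpha=\max x .
\]
From $\sigma(x)$ we can read off its maximum~$\alpha$ and then
$\sigma_\alpha(x\setminus\{\alpha\})$; this leaves finitely many possibilities
for~$x$.
\end{proof}

\begin{proof}[From a scheme to a decomposition]
Let $\eta$ be the reconstruction function.
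For $x\in X^{k+2}$ write $\hat x_i=\{x_j:j\ne i\}$.
Put $x$ into~$A_i$ if $x_i\in\hat x_i$, or if $|\hat x_i|=k+1$ and
$x_i\in\eta(\hat x_i)$.
Then $A_i$ is finite in direction~$i$.
The first clause covers the points with a repeated coordinate and the second
covers all others.
\end{proof}

\begin{proof}[From a decomposition to cardinality]
If $|X|>\aleph_k$ we may assume $\omega_{k+1}\subseteq X$.
Choose $x_{k+1}$, \dots, $x_0$, in that order, with $x_i\in\omega_i$ and
\[
(u,x_i,\dots,x_{k+1})\notin A_i
\quad\text{for all }u\in\textstyle\prod_{j<i}\omega_j .
\]
This can be done because each~$u$ excludes finitely many values of~$x_i$, and
there is just one~$u$ if $i=0$, while there are $\aleph_{i-1}$ of them
if $i>0$.
Taking $u=(x_0,\dots,x_{i-1})$ we see that $(x_0,\dots,x_{k+1})$ lies in
no~$A_i$, a contradiction.
\end{proof}

\section{Borel measurable solutions}

Here is the theorem that we set out to prove.

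\begin{theorem}[Hart \cite{Hart}]\label{thm.main}
\leavevmode
\begin{enumerate}
\item[(a)] For no $m\in\N$ is there a Borel $(m+1)\to m$ monotone compression
scheme on~$\I$.
\item[(b)] For no $\varepsilon,\delta\in(0,1)$ is there a Borel
$(\varepsilon,\delta)$-EMX learner.
\end{enumerate}
\end{theorem}

\subsection{Rational translations}

A set is \emph{meager} if it is a countable union of nowhere dense sets.
We use two textbook facts about~$\R^n$, see~\cite{Oxtoby}.
\begin{itemize}
\item A non-empty open set is not meager.
(Take nested closed balls in it, the $k$th of which avoids the $k$th nowhere
dense set.)
\item Every Borel set differs from an open set by a meager set.
(This property is preserved by countable unions, and also by complements,
because the boundary of an open set is nowhere dense.)
\end{itemize}

\begin{lemma}\label{lem}
Let $\calA$ be a finite family of Borel subsets of~$\R^n$, each finite in some
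direction.
Then every non-empty open set contains a point that belongs to no member
of~$\calA$.
\end{lemma}

\begin{proof}
Take a meager set~$M$ outside which every $A\in\calA$ coincides with an open
set~$U_A$.
As $M+\Q^n$ is meager, the given open set contains a point $x\notin M+\Q^n$.
Then $x+\Q^n$ misses~$M$, so on $x+\Q^n$ each~$A$ coincides with~$U_A$.

If $x$ were in~$A$, it would be in~$U_A$.
Adding any sufficiently small rational number to any one coordinate of~$x$
would give a point of~$U_A$, and hence of~$A$.
So $A$ would not be finite in any direction.
\end{proof}

Both parts of the theorem follow directly, and independently of each other.

\subsection{Neither compression nor learning}

\begin{proof}[There is no Borel scheme]
Suppose $\sigma:[\I]^{m+1}\to[\I]^m$ is one.
For $i\le m$ the set
\[
A_i=\bigl\{x\in[\I]^{m+1}:\sigma(x)=x\setminus\{x_i\}\bigr\}
\]
is Borel, as it is the set where two Borel maps agree.
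It is finite in direction~$i$, because points of~$A_i$ that differ only in the
$i$th coordinate have the same image under~$\sigma$.
But these sets cover $[\I]^{m+1}$, which has non-empty interior.
This contradicts Lemma~\ref{lem}.
\end{proof}

\begin{proof}[There is no Borel learner]
Let $G$ be Borel, let $d$ be any sample size, and take $n$ with
$d/n\le1-\varepsilon$.
Consider the finitely many sets
\[
\{x\in\I^n:x_j=x_i\}
\quad\text{and}\quad
\{x\in\I^n:x_j\in G(x_{i_1},\dots,x_{i_d})\},
\]
where $j<n$ and the indices $i,i_1,\dots,i_d<n$ differ from~$j$, though not
necessarily from each other.
Each of these sets is Borel and finite in direction~$j$.
By Lemma~\ref{lem} some $x\in\I^n$ lies in none of them.

The $n$ coordinates of~$x$ are distinct; let $P$ be the uniform distribution on
them.
For every sample~$S$ of size~$d$ from~$P$, the only coordinates of~$x$ that can
belong to~$G(S)$ are those that occur in~$S$.
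So $P(G(S))\le d/n\le1-\varepsilon$ holds with probability~$1$, which is more
than~$\delta$.
\end{proof}

This completes the proof of Theorem~\ref{thm.main}.

\subsection{What about Lebesgue measure?}

Translations also give Pestov's extension of the theorem, without Fubini's
theorem.

\begin{proof}[Theorem~\ref{thm.main} holds for Lebesgue measurable functions]
Let $A\subseteq\R^n$ be a bounded set of measure $c>0$ and let $e_i$ be the
$i$th unit vector.
The sets $\bigcup_{k\ge l}(A-e_i/k)$, for $l\ge1$, are bounded, decrease
with~$l$, and have measure at least~$c$.
So they have a common point~$x$, and $x+e_i/k\in A$ for infinitely many~$k$.
Hence a measurable set that is finite in some direction is null, and
Lemma~\ref{lem} holds for measurable sets.

The proof of~(a) now goes through as it stands.
In~(b) use only distinct indices $i_1,\dots,i_d$.
The corresponding sets are measurable, being cylinders over
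$\{(S,t):t\in G(S)\}$ up to a permutation of coordinates.
We obtain $P(G(S))\le1-\varepsilon$ for all samples without repetitions.
These have probability at least $1-\binom d2/n$, which exceeds~$\delta$ if
$n$ is taken large enough.
\end{proof}

\subsection{Where the ingredients come from}

The statement of Lemma~\ref{lem} is essentially the classical fact mentioned in
the introduction.
The use of small rational translations is borrowed from Vitali's
non-measurable set and the theorems of Steinhaus and Piccard on difference
sets, see~\cite[Chapters~4 and~5]{Oxtoby}; closing a meager set under a
countable group is a standard device.
The sets~$A_i$ occur in Hart's treatment of continuous schemes.
The coordinates of the point~$x$ in the proof of~(b) form a finite independent
set in the sense of Mycielski~\cite{Myc}, and the observation that the uniform
distribution on such a set defeats the learner is part of the passage from
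learning to compression in~\cite{BHMSY}.

What this note contributes is the short route through these ideas.
The Kuratowski--Ulam theorem shows that some fiber of~$\sigma$ is comeager in a
line segment, which is more than our argument gives.
Theorem~\ref{thm.main} only asks for an infinite fiber, and for that the
rational numbers suffice.

\begin{thebibliography}{9}

\bibitem{AN}
Alessandro Andretta and Lorenzo Notaro,
\emph{The breadth of constructibility degrees and definable Sierpi\'nski's
coverings},
arXiv:2408.10182 (2024).

\bibitem{BHMSY}
Shai Ben-David, Pavel Hrube\v{s}, Shay Moran, Amir Shpilka, and Amir Yehudayoff,
\emph{Learnability can be undecidable},
Nature Machine Intelligence \textbf{1} (2019), 44--48;
earlier version: arXiv:1711.05195.

\bibitem{Hart}
K. P. Hart,
\emph{Machine learning and the Continuum Hypothesis},
arXiv:1901.04773 (2019).

\bibitem{Kur}
Casimir Kuratowski,
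\emph{Sur une caract\'erisation des alephs},
Fundamenta Mathematicae \textbf{38} (1951), 14--17.

\bibitem{Myc}
Jan Mycielski,
\emph{Independent sets in topological algebras},
Fundamenta Mathematicae \textbf{55} (1964), 139--147.

\bibitem{Oxtoby}
John C. Oxtoby,
\emph{Measure and Category}, 2nd ed.,
Graduate Texts in Mathematics~2, Springer, New York (1980).

\bibitem{Pestov}
Vladimir G. Pestov,
\emph{On a result of K.~P. Hart about non-existence of measurable solutions to
the discrete expectation maximization problem},
Commentationes Mathematicae Universitatis Carolinae \textbf{64} (2023),
353--358; see also the addendum to arXiv:2005.01886.

\end{thebibliography}

\end{document}
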